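# Valid state-space Gaussian processes from arbitrary rational approximations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process regression on the line takes linear time once the spectral density is replaced by a rational function, provided that this function is non-negative. Existing convergence theorems assume this positivity or obtain it from a special construction. We determine what it costs in general. For every spectral density, any rational approximation of order $n$, of whatever sign, yields a state-space model of dimension $2n-1$ whose uniform covariance error is larger by at most a universal polynomial factor in $n$. In dimension $2n-2$, no factor depending only on $n$ suffices. For power-law densities, such as the fractional Matérn, dimension $n+2$ is enough. With $\mathcal O(n)$ states, the $L^1$ spectral error is preserved up to a factor arbitrarily close to one. The bounds carry over to the posterior mean and variance.

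**Index Terms**— Gaussian process regression, state-space approximation, rational approximation, positivity, fractional Matérn

## 1. INTRODUCTION

Gaussian process (GP) regression [1] is a standard way of recovering a function from noisy samples. With a stationary covariance function $k$, the model is

$$f\sim \mathrm{GP}(0,k(t-t')),\qquad y_i=f(t_i)+\varepsilon_i,\quad i=1,\dots,N,$$

where the Gaussian noise has diagonal covariance $\mathbf\Sigma$. Writing $\mathbf k_i(t)=k(t-t_i)$ and $\mathbf K_{ij}=k(t_i-t_j)$, the posterior mean and variance are

$$\mu(t)=\mathbf k(t)^\top(\mathbf K+\mathbf\Sigma)^{-1}\mathbf y,\qquad V(t)=k(0)-\mathbf k(t)^\top(\mathbf K+\mathbf\Sigma)^{-1}\mathbf k(t). \tag{1}$$

We assume throughout that $k$ has a spectral density, that is, an even integrable $S\ge0$ with

$$k(t)=\widehat S(t):=\int_{\mathbb R}e^{i\omega t}S(\omega)\,d\omega .$$

Let $\mathcal R_n$ be the set of even, real, integrable rational functions with at most $n$ poles in the upper half-plane $\mathbb H$, counted with multiplicity. Let $\mathcal R_n^+$ consist of its non-negative members. If $S\in\mathcal R_n^+$, then $f$ is the output of a linear stochastic differential equation with $n$ states, and Kalman smoothing evaluates (1) in $\mathcal O(n^3N)$ operations instead of $\mathcal O(N^3)$ [2]. Other densities have to be approximated. The smallest covariance errors without and with the sign constraint are

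$$E_n(k)=\inf_{r\in\mathcal R_n}\|k-\widehat r\|_\infty,\qquad E_n^+(k)=\inf_{s\in\mathcal R_n^+}\|k-\widehat s\|_\infty .$$

The first is the error of approximation by sums of $n$ decaying complex exponentials, for which many tools exist. Regression requires the second.

Building on Särkkä and Piché [3], Karvonen and Särkkä [4, Theorem 2.4] proved that their composite rational approximations give uniformly convergent covariances and posteriors. They assume that the approximations are positive and have a common integrable majorant, and they obtain no rate. Loper et al. [5] showed that every continuous integrable covariance is a uniform limit of state-space covariances, again without a rate.

Rates are known for particular classes. Bolin, Mehandiratta and Simas [6] obtained a root-exponential rate for the Matérn covariance, and positive rational approximations to certain compactly supported densities are constructed in [7]. Rates for exponential sums under structural assumptions on the target appear in [8, 9]. In systems theory, restoring positivity is called passivity enforcement; see, for example, [10, 11]. For exact matching of finitely many covariances, positivity is known to raise the required degree in some cases [12]. We are not aware of an earlier comparison of $E^+$ with $E$ that holds for all covariance functions. Adding a constant to $r$ does not give one, since it makes the variance infinite.

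The main result of this article is that, with absolute constants $C$ and $a$,

$$E^+_{2n-1}(k)\le Cn^aE_n(k)\qquad\text{for every }k\text{ and every }n\ge1, \tag{2}$$

and that $2n-1$ is optimal for every $n\ge2$ (Theorems 2.5 and 2.6). For power-law densities the dimension drops to $n+2$ (Theorem 2.7). With $\mathcal O(n)$ states and the error measured in $L^1$, the factor $Cn^a$ can be replaced by $1+\delta$ (Theorem 2.8). Together these results remove the positivity assumption from [4, Theorem 2.4] and make its conclusion quantitative.

## 2. MAIN RESULTS

We first describe by duality what can prevent a rational function from being made positive. We then locate these obstructions and show that there are at most $n-1$ of them, each removable with one new pole. Particular covariance functions are treated in Section 3.

The notation $A\lesssim B$ means $A\le CB$, and $\asymp$ denotes a two-sided bound. Constants are absolute unless stated otherwise.

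### 2.1. Obstructions to positivity

**Assumption 2.1.** *The function $r\in\mathcal R_n$ has exactly $n\ge1$ poles in $\mathbb H$, all simple, and $\|k-\widehat r\|_\infty\le\varepsilon$ for some $\varepsilon>0$.*

This assumption is in force in Lemmas 2.2–2.4. It loses nothing in proving (2). Indeed, given $\varepsilon>E_n(k)$, we can split multiple poles by a perturbation that is small in $L^1$ and then decrease $n$ if necessary. The case $r=0$ is trivial.

Let $\psi_I$ be the tent function of height one on an interval $I$. It is the Fourier transform of a modulated Fejér kernel of $L^1$ norm one, so

$$\Big|\int (S-r)\psi_I\Big|\le\varepsilon,\qquad\text{and hence}\qquad \int r\psi_I\ge-\varepsilon. \tag{3}$$

Call $Z\subset\mathbb H$ *symmetric* if it is invariant under $z\mapsto-\bar z$. The poles of $r$ in $\mathbb H$ form such a set.

**Lemma 2.2.** *Let $Z\subset\mathbb H$ be a finite symmetric set containing the poles of $r$ in $\mathbb H$, and let $T>0$. At least one of the following holds.*

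*(a) There is $s\in\mathcal R^+_{|Z|}$ with $\|\widehat s-\widehat r\|_\infty\le\pi T$.*

*(b) There is a real rational map $\varphi:\mathbb H\to\mathbb H$ of degree at most $2|Z|$ such that $\varphi(\infty)\ne0$, $|\varphi|\ge1$ on $Z$, and*
$$\sum_{\varphi(x)=0}\frac{r(x)}{\varphi'(x)}<-T .$$

*Proof.* Let $\Gamma=\{\gamma\in\mathbb C^Z:\sum|\gamma_z|\le T,\ \operatorname{Im}\sum\gamma_z=0\}$ and
$$\rho_\gamma(\omega)=\operatorname{Im}\sum_{z\in Z}\frac{\gamma_z}{\omega-z}.$$
For $\gamma\in\Gamma$ we have $\rho_\gamma=\mathcal O(\omega^{-2})$ and $\widehat{\rho_\gamma}(t)=\pi\sum\gamma_ze^{izt}$ for $t\ge0$. Thus $\|\widehat{\rho_\gamma}\|_\infty\le\pi T$. If $r+\rho_\gamma\ge0$ for some $\gamma\in\Gamma$, the even part of this function gives (a).

Otherwise, Helly's theorem in real dimension $2|Z|-1$ gives at most $2|Z|$ real points $x_j$ such that no $\gamma\in\Gamma$ makes $r+\rho_\gamma$ non-negative at all of them. Separate the compact convex set of value vectors from the non-negative orthant and discard zero weights. This gives $a_j>0$ with
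$$\sum_ja_jr(x_j)+\max_{\gamma\in\Gamma}\operatorname{Im}\sum_z\gamma_zh(z)<0,\qquad h(z)=\sum_j\frac{a_j}{x_j-z}.$$
By the Hahn–Banach theorem the maximum equals $T\min_{c\in\mathbb R}\max_Z|h+c|$. This is positive because $\operatorname{Im}h>0$ on $\mathbb H$. Scale the $a_j$ so that the minimum is one, and take $\varphi=-1/(h+c)$ with the minimizing $c$. Its zeros are the $x_j$, and $\varphi'(x_j)=1/a_j$. ∎

### 2.2. Locating and counting the obstructions

For $z,w\in\mathbb H$ let
$$\Delta(z,w)=\frac{(|z-\bar w|+|z-w|)^2}{4\operatorname{Im}z\operatorname{Im}w}.$$
This is the exponential of the hyperbolic distance, so $\Delta(z,w)\le\Delta(z,v)\Delta(v,w)$. Moreover,

$$\max\Big\{\frac{|z|}{|w|},\ \frac{\operatorname{Im}z}{\operatorname{Im}w},\ \frac{|z-w|^2}{\operatorname{Im}z\operatorname{Im}w}\Big\}\le\Delta(z,w)\le\frac{|z-\bar w|^2}{\operatorname{Im}z\operatorname{Im}w}. \tag{4}$$

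Write $\Delta(w,Z)=\min_{z\in Z}\Delta(w,z)$ and
$$M(z)=|r(z)|\operatorname{Im}z .$$
Call $w\in\mathbb H$ *flat* if, on the disc $|z-\operatorname{Re}w|\le2\operatorname{Im}w$, the function $r$ has no zeros or poles and $|r|$ varies by a factor of at most 4.

**Lemma 2.3.** *Suppose that (b) of Lemma 2.2 holds with $|Z|\le3n$. Let $R\ge16$ and $T\ge Cn^7R\varepsilon$, with $C$ sufficiently large. Then there are flat points $u,v$ such that*

$$M(u)\lesssim n\varepsilon,\qquad M(v)\gtrsim R^3n\varepsilon,\qquad\Delta(u,v)\lesssim n^{10}R,\qquad\Delta(v,Z)\gtrsim\frac{T}{n^6R\varepsilon}. \tag{5}$$

*Proof. Step 1: inverse branches.* Let $m\le6n$ be the degree of $\varphi$. Let $X$ consist of the finite values among $\varphi(\infty)$, the critical values of $\varphi$, and the images under $\varphi$ of the zeros and poles of $r$. Then $|X|\le16n$.

For $b>0$, call $\xi\in[-b,b]$ *$b$-regular* if $\operatorname{dist}(\xi,X)\ge\delta:=b/(300n^3)$. Since $32n\delta<b/(8n^2)$, every subinterval of $[-b,b]$ of length $b/(8n^2)$ contains such a point.

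For a $b$-regular $\xi$, the map $\varphi$ has $m$ univalent inverse branches $z_j$ on $|\zeta-\xi|<\delta$, and they omit the zeros and poles of $r$. The points $x_j=z_j(\xi)$ are real, and $\lambda_j=z_j'(\xi)=1/\varphi'(x_j)>0$. By Koebe's quarter theorem, $r$ has no zero or pole within $\delta\lambda_j/4$ of $x_j$.

There are fewer than $4n$ zeros and poles in all. Integrating $r'/r$ therefore shows that $|r(z)/r(x_j)|\in[1/2,2]$ on the disc $|z-x_j|\le\delta\lambda_j/(64n)$. Applying (3) to the real diameter of this disc gives

$$\lambda_jr(x_j)\ge-128n\varepsilon/\delta\ge-Cn^4\varepsilon/b. \tag{6}$$

Now put $\zeta=\xi+icb/n^4$ with a small constant $c$. The distortion theorem gives $z_j(\zeta)=x_j+\lambda_j(\zeta-\xi)(1+\mathcal O(c))$. Hence every $z_j(\zeta)$ is flat, and

$$M(z_j(\zeta))\asymp bn^{-4}\lambda_j|r(x_j)|. \tag{7}$$

*Step 2: growth of the transformed density.* The residues of $r/(\varphi-\xi)$ sum to zero. Therefore

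$$\sum_j\lambda_jr(x_j)=\Phi(\xi):=\sum_p\frac{\operatorname{Res}_pr}{\xi-\varphi(p)}, \tag{8}$$

where $p$ runs over the $2n$ poles of $r$. The same identity at $\xi=0$ gives $\Phi(0)<-T$.

The function $P(\zeta)=\Phi(\zeta)\prod_p(1-\zeta/\varphi(p))$ is a real polynomial of degree less than $2n$. Since $|\varphi(p)|\ge1$, the product lies in $[1/2,2]$ for real $|\zeta|\le1/(8n)$. By (6), there is $B\asymp n^5\varepsilon$ such that

$$P(\xi)\ge-B/b\quad\text{at all $b$-regular points, if }b\le1/(8n). \tag{9}$$

Write $\|P\|_b=\max_{|\zeta|\le b}|P(\zeta)|$. Define $b_0$ by $b_0\|P\|_{b_0}=8B$, and set $U=\|P\|_{b_0}$ and $b_1=2nRb_0$. Since $U\ge T$,

$$b_1\lesssim n^6R\varepsilon/T. \tag{10}$$

In particular $b_1\le1/(8n)$, by the assumption on $T$.

Write $P(\zeta)=p_0+p_1\zeta+P_2(\zeta)$, where $P_2=\mathcal O(\zeta^2)$ at the origin and $p_0<0$. Choose a $b_0$-regular $\xi_0$ with $|\xi_0|\ge b_0/2$ and $p_1\xi_0\le0$. By (9),
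$$-\frac U8\le P(\xi_0)\le-\frac{|p_0|+|p_1|b_0}2+\|P_2\|_{b_0}\le-\frac U2+\frac32\|P_2\|_{b_0}.$$
Thus $\|P_2\|_{b_0}\ge U/4$. The Schwarz lemma and Cauchy's estimates now give
$$\|P\|_{Rb_0}\ge R^2U/4-(1+R)U\ge R^2U/8 .$$

The disc of radius $Rb_0$ lies in the ellipse with foci $\pm b_1$ and semi-minor axis $b_1/(2n)$. Bernstein's growth inequality on this ellipse yields $\max_{[-b_1,b_1]}|P|\ge R^2U/(8e)$. By Markov's inequality, $|P|$ is at least half of this maximum on a subinterval of length $b_1/(8n^2)$. Hence $|\Phi(\xi_1)|\gtrsim R^2U$ at some $b_1$-regular point $\xi_1$.

*Step 3: the points $u$ and $v$.* Put $\zeta_l=\xi_l+icb_l/n^4$ for $l=0,1$. At $\xi_1$, some term on the left of (8) has modulus $\gtrsim R^2U/n$. Let $v$ be the corresponding preimage of $\zeta_1$. By (7),
$$M(v)\gtrsim b_1R^2U/n^5\asymp R^3n\varepsilon.$$
The Schwarz–Pick lemma and (4) give $\Delta(v,z)\ge|\varphi(z)|/|\zeta_1|\ge1/(2b_1)$ for $z\in Z$. With (10), this is the last bound in (5).

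At $\xi_0$, the terms on the left of (8) satisfy (6) and their sum is at most $2U$. Each therefore has modulus $\lesssim n^5\varepsilon/b_0$. By (7), $M\lesssim n\varepsilon$ at *every* preimage of $\zeta_0$.

These preimages are the zeros of the Blaschke product $(\varphi-\zeta_0)/(\varphi-\bar\zeta_0)$. Evaluating it at $v$ shows that one of them, $u$, satisfies
$$\Big|\frac{v-u}{v-\bar u}\Big|\le\Big|\frac{\zeta_1-\zeta_0}{\zeta_1-\bar\zeta_0}\Big|^{1/m}.$$
If $|z-w|/|z-\bar w|=e^{-2x}$, then $\Delta(z,w)=\coth x$. Since $\coth(x/m)\le m\coth x$, we get $\Delta(u,v)\le m\Delta(\zeta_0,\zeta_1)$. Finally, (4) gives $\Delta(\zeta_0,\zeta_1)\lesssim n^8b_1/b_0\asymp n^9R$. ∎

The lemma finds a place where $M$ grows like the cube of $\Delta$. We next show that, at a fixed level, growth faster than the square can occur in only $n-1$ well-separated places.

Fix $\tau>0$ and $L\ge2$. Call $w\in\mathbb H$ *steep* if $M(w)=\tau$ and there is $v$ with $\Delta(w,v)\le L$ such that
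$$M(z)\ge100L^2\tau\quad\text{whenever }\Delta(z,v)\le2 .$$

**Lemma 2.4.** *Let $K=2000nL^5$. A set of steep points that satisfy $\Delta(w,w')\ge K$ pairwise has at most $n-1$ elements.*

The proof uses a variant of the classical bound on the rank of the Loewner matrix of a rational function [13], applied to $1/r$.

*Proof.* Suppose that $w_1,\dots,w_n$ are such points, with companions $v_1,\dots,v_n$. For each $j$, an automorphism of $\mathbb H$ sends $v_j$ to $i$ and $w_j$ to $i\ell_j$, where $1/L\le\ell_j<1/2$. Let $v_j'$ be the point sent to $2i$. Define
$$f_{j1}(z)=\frac1{z-w_j}-\frac1{z-v_j},\qquad f_{j2}(z)=\frac1{z-v_j}-\frac1{z-v_j'}.$$
Put $g^*(z)=\overline{g(\bar z)}$. For $f,g$ in the span of these $2n$ functions, let $Q(f,g)$ be the sum of the residues of $fg^*/r$ at the $3n$ points $w_j,v_j,v_j'$ and at their conjugates. Explicitly, with sums over those $3n$ points,

$$Q(f,g)=\sum_z\operatorname{Res}_z(f)\frac{g^*(z)}{r(z)}+\overline{\sum_z\operatorname{Res}_z(g)\frac{f^*(z)}{r(z)}}. \tag{11}$$

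We first show that the $2n\times2n$ matrix of $Q$ is singular. Write $r=p/q$ with $\deg q=2n$ and $\deg p=d\le2n-2$. Require $f$ to vanish at the zeros of $p$, with multiplicity, and to be $\mathcal O(z^{d-2n})$ at infinity. Since $f=\mathcal O(z^{-2})$ automatically, these are $2n-2$ linear conditions, so a non-zero solution exists. For this $f$ and every $g$, the function $fg^*/r$ is $\mathcal O(z^{-2})$ and has no poles besides those counted in $Q$. Hence $Q(f,g)=0$.

Next consider a diagonal $2\times2$ block. Residues and $M$ are unchanged by an automorphism of $\mathbb H$ if $r\,dz$, $f\,dz$ and $g^*dz$ are transformed as differentials. We may therefore take the three points to be $i\ell,i,2i$. Then $|1/r(i\ell)|=\ell/\tau$, while $|1/r|\le\eta:=\ell^2/(50\tau)$ at $i$ and $2i$. Also $|f_1^*(i\ell)|\le1/(2\ell)$ and $|f_2^*(i\ell)|\in[1/4,1/2]$. Substitution in (11) gives
$$|Q_{11}|\le\frac1\tau+\eta,\qquad\frac\ell{4\tau}-\eta\le|Q_{12}|=|Q_{21}|\le\frac\ell{2\tau}+\eta,\qquad|Q_{22}|\le\eta .$$
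The block thus has norm at most $2/\tau$ and determinant of modulus at least $\ell^2/(30\tau^2)$. Its smallest singular value is at least $1/(60L^2\tau)$.

Finally, let $g$ be a basis function with poles $a,b$, and let $z$ belong to another triple. Then $M(z)\ge\tau$, $\Delta(a,b)\le L$, and $\Delta(z,a),\Delta(z,b)\ge K/(4L^2)$. By (4),
$$\Big|\frac{g^*(z)}{r(z)}\Big|=\frac{|a-b|\operatorname{Im}z}{M(z)|z-\bar a||z-\bar b|}\le\frac1\tau\sqrt{\frac{\Delta(a,b)}{\Delta(z,a)\Delta(z,b)}}\le\frac{4L^{5/2}}{K\tau}.$$
Each entry outside the diagonal blocks consists of four such terms. That part of the matrix therefore has norm at most $32nL^{5/2}/(K\tau)<1/(60L^2\tau)$. So the matrix is invertible, a contradiction. ∎

### 2.3. The cost of positivity

**Theorem 2.5.** *There are absolute constants $C$ and $a$ such that, for every covariance function $k$ with a spectral density and every $n\ge1$,*
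$$E^+_{2n-1}(k)\le Cn^aE_n(k).$$

*Proof.* Take $\varepsilon>E_n(k)$ and $r$ as in Assumption 2.1. Let $\tau\asymp n\varepsilon$ and $L\asymp n^{10}R$ be the upper bounds for $M(u)$ and $\Delta(u,v)$ in (5). Choose $R\asymp n^{20}$ so large that the lower bound for $M(v)$ in (5) exceeds $800L^2\tau$. Then $L\asymp n^{30}$ and $K\asymp n^{151}$. None of these numbers depends on $Z$ or $T$.

The set of steep points is symmetric. Call a steep point $w$ *paired* if $\Delta(w,-\bar w)\ge K$. Consider the sets of steep points that are pairwise $K$-separated and contain $-\bar w$ along with each paired member $w$. Let $W$ be a largest one. By Lemma 2.4, $|W|\le n-1$.

Let $Z$ consist of the poles of $r$ in $\mathbb H$, the paired points of $W$, and the points $i|w|$ for the unpaired $w\in W$. Then $Z$ is symmetric and $|Z|\le2n-1$. Since $i|w|$ is the hyperbolic midpoint of $w$ and $-\bar w$, we have $\Delta(w,Z)\le K^{1/2}$ on $W$. It follows that

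$$\Delta(w,Z)\le K^{3/2}\quad\text{for every steep }w. \tag{12}$$

Otherwise both $w$ and $-\bar w$ would be $K$-separated from $W$, and we could add $w$ to $W$, together with $-\bar w$ if $w$ is paired.

Put $T=C'n^6RLK^{3/2}\varepsilon$ and suppose that (b) of Lemma 2.2 holds. Lemma 2.3 supplies $u$ and $v$. Since $v$ is flat, $M(z)\ge M(v)/8\ge100L^2\tau$ whenever $\Delta(z,v)\le2$. Since $M(u)\le\tau$, the geodesic from $u$ to $v$ contains a point $w$ with $M(w)=\tau$, and this point is steep. But
$$\Delta(w,Z)\ge\Delta(v,Z)/L\gtrsim C'K^{3/2},$$
which contradicts (12) for large $C'$. Hence (a) holds, and $E^+_{2n-1}(k)\le\varepsilon+\pi T\lesssim n^{283}\varepsilon$. ∎

We have not tried to optimize the exponent. The dimension, however, cannot be lowered.

**Theorem 2.6.** *For each fixed $n\ge2$ there are covariance functions $k_\delta$ such that, as $\delta\to0$,*
$$E_n(k_\delta)=\mathcal O(\delta^3)\qquad\text{and}\qquad\liminf\delta^{-2}E^+_{2n-2}(k_\delta)>0 .$$
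*In particular, no inequality $E^+_{2n-2}(k)\le C_nE_n(k)$ holds for all $k$.*

*Proof.* Let $p$ be a real polynomial of degree $n-1$ whose zeros are real, simple and symmetric about the origin. Put
$$r_\delta(\omega)=\frac{p(\omega)^2-\delta^2}{(1+\omega^2)^n}\in\mathcal R_n,$$
and let $k_\delta$ have the spectral density $\max(r_\delta,0)$. The negative part of $r_\delta$ has integral $\mathcal O(\delta^3)$, which proves the first claim.

If the second claim fails, then along a sequence $\delta\to0$ there are $s_\delta\in\mathcal R^+_{2n-2}$ with $\|\widehat{s_\delta}-\widehat{r_\delta}\|_\infty=o(\delta^2)$.

For $g\in\mathcal R_m$, define $G_g(z)=\pi^{-1}\int_0^\infty\widehat g(t)e^{-izt}dt$ on $\operatorname{Im}z<0$. This is a rational function that vanishes at infinity. Its poles are those of $g$ in $\mathbb H$, with the same orders, and $\operatorname{Re}G_g=g$ on $\mathbb R$. Thus $G_{r_\delta}=F_\delta/(z-i)^n$ with polynomials $F_\delta\to F_0$ and $F_0(i)\ne0$. Likewise $G_{s_\delta}=A_\delta/B_\delta$ with $\deg B_\delta\le2n-2$. After normalizing the coefficients and passing to a subsequence, $B_\delta\to B\ne0$.

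The polynomial
$$A_\delta\,(z-i)^n-F_\delta B_\delta=(G_{s_\delta}-G_{r_\delta})\,B_\delta\,(z-i)^n$$
has bounded degree and is $o(\delta^2)$ uniformly on a closed disc in the lower half-plane. Its coefficients are therefore $o(\delta^2)$. In the limit, $(z-i)^n$ divides $F_0B$, and hence $B$. So $B$ has at most $n-2$ real zeros, and $B(x)\ne0$ at some zero $x$ of $p$. Evaluating the identity at $x$ gives
$$s_\delta(x)=-\delta^2(1+x^2)^{-n}+o(\delta^2),$$
which is eventually negative. This is a contradiction. ∎

### 2.4. Power-law densities

The densities in Theorem 2.6 vanish in $n-1$ places. For a density with power-law behaviour, the obstructions are confined to two scales.

**Theorem 2.7.** *Suppose that $|\omega|S(\omega)\asymp F(|\omega|)$, where $F(x)=\min(x^\beta,x^{-\gamma})$ and $\beta,\gamma>0$. Then there are $C$ and $a$, depending only on $S$, such that*
$$E^+_{n+2}(k)\le Cn^aE_n(k)\qquad\text{for all }n\ge1 .$$

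*Proof.* Constants may now depend on $S$. Take $r$ as in Assumption 2.1. Let $Z$ consist of its poles in $\mathbb H$ and the points $i\varepsilon^{1/\beta}$ and $i\varepsilon^{-1/\gamma}$. Let $R=C'n^5$ with $C'$ large, and suppose that (b) of Lemma 2.2 holds with $T\ge Cn^7R\varepsilon$. Take $u,v$ from Lemma 2.3, so that $\Delta(u,v)\le L\asymp n^{10}R$.

For a flat point $w=x+iy$, let $I$ be whichever of the intervals $x\pm[y/2,y]$ lies farther from the origin. On $I$ we have $|\omega|\asymp|w|$, and $r$ has constant sign. Hence $|\int r\psi_I|\asymp M(w)$ and $\int S\psi_I\asymp yF(|w|)/|w|$. By (3) and (5),

$$\frac{F(|u|)}{|u|}\operatorname{Im}u\lesssim n\varepsilon,\qquad\frac{F(|v|)}{|v|}\operatorname{Im}v\gtrsim R^3n\varepsilon. \tag{13}$$

If $|v|/|u|\in[1/2,2]$, then (13) and (4) give $R^3\lesssim L$, which is false for large $C'$. So $|u-v|^2\ge|u||v|/4$. By (4), both $|u|/\operatorname{Im}u$ and $|v|/\operatorname{Im}v$ are then at most $4L$. Since $|v|/|u|\in[1/L,L]$, (13) yields
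$$\varepsilon\lesssim F(|v|)\le L^{\beta+\gamma}F(|u|)\lesssim L^{\beta+\gamma+1}n\varepsilon .$$
Thus $|v|$ is within a factor polynomial in $n$ of either $\varepsilon^{1/\beta}$ or $\varepsilon^{-1/\gamma}$. Also $\Delta(v,i|v|)\le16L$. Hence $\Delta(v,Z)$ is bounded by a polynomial in $n$ that does not depend on $T$ or $\varepsilon$.

This contradicts (5) when $T=Cn^a\varepsilon$ with $C$ and $a$ large. For this $T$, alternative (a) holds. ∎

### 2.5. Preserving the spectral error

A polynomial factor is harmless for rapidly converging approximations, but not for slow ones. The next theorem covers the latter. Recall that $\|k-\widehat s\|_\infty\le\|S-s\|_1$.

**Theorem 2.8.** *For every $\delta>0$ there is an integer $A$ with the following property. For each $n$ and each $r\in\mathcal R_n$ there is $s\in\mathcal R^+_{An}$ such that*
$$\|S-s\|_1\le(1+\delta)\|S-r\|_1$$
*simultaneously for all spectral densities $S$.*

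We use Miranda's theorem [14]: the holomorphic functions on a domain that omit $0$, and whose derivatives omit $1$, form a normal family.

*Proof.* Write $r=r_+-r_-$. Since $\|S-r\|_1=\|S-r_+\|_1+\|r_-\|_1$, it suffices to achieve $\|s-r_+\|_1\le(1+\delta)\|r_-\|_1$. Evenness can be restored at the end by taking the even part, which at most doubles the order. If $r_-=0$, take $s=r$. Otherwise scale $r$ so that $\|r_-\|_1=n$.

Let $Y$ consist of the zeros and poles of $r$ and the solutions of $(1/r)'=1$. This equation is not an identity, since $r$ is integrable, so $|Y|\lesssim n$.

If $x+h\Omega$ misses $Y$ for a fixed domain $\Omega$, Miranda's theorem applies to the reciprocal of $g(\zeta)=h\,r(x+h\zeta)$. With Hurwitz's theorem it gives the following.

(∗) *A bound for $|g|$ at some point of a fixed compact subset of $\Omega$ implies a bound on each compact subset, uniformly in $r$, $x$ and $h$.*

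*Step 1: a partition of the line.* Let $X$ consist of the points $\operatorname{Re}z$ and $\operatorname{Re}z+|\operatorname{Im}z|$ for $z\in Y$, together with at most $n$ points chosen so that $\int r_-\le1$ on each component of $\mathbb R\setminus X$. We use a standard hierarchical clustering of $X$.

Fix a large $\Lambda\ge100$. Consider a block of consecutive points of $X$ with left endpoint $x$, diameter $D\ge0$, and distance $G\le\infty$ from the rest of $X$. Call it *isolated* if $G>\Lambda^3D$, and in that case assign to it the *ring*
$$\{\omega\in\mathbb R:\Lambda D<|\omega-x|<G/\Lambda\}.$$
By the choice of $X$, the complex annulus $2D<|z-x|<G$ misses $Y$.

Isolated blocks are nested or disjoint, so there are at most $2|X|$ of them. Their rings are disjoint. For disjoint blocks this is immediate. For nested blocks it holds because $G$ for the smaller block is at most $D$ for the larger.

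Let $\omega\notin X$ lie in no ring, and put $d=\operatorname{dist}(\omega,X)$. The points of $X$ within $\Lambda^2d$ of $\omega$ have diameter at least $d/\Lambda^2$. Otherwise they would form an isolated block whose ring contains $\omega$. Summing over the bounded gaps $I$ of $X$, we obtain
$$\frac1d\le C_\Lambda\sum_I\frac{|I|}{(|I|+\operatorname{dist}(\omega,I))^2}.$$
The integral of $1/d$ outside the rings is therefore $\mathcal O_\Lambda(n)$. So, up to finitely many points, this set splits into $\mathcal O_\Lambda(n)$ intervals $J$ with $\int_Jd\omega/d\le1/4$. The disc of radius $3|J|$ concentric with $J$ misses $X\cup Y$.

For each interval or ring $J$ on which $r$ is somewhere negative, we now construct an integrable rational function $f_J\ge-r1_J$.

*Step 2: intervals.* Here $r<0$ on $J$ and $\int_J|r|\le1$. Let $x$ be the centre of $J$. By (∗), the functions $|J|\,r(x+|J|\zeta)$ are uniformly bounded and uniformly Lipschitz on $[-1/2,1/2]$. By the Arzelà–Ascoli theorem, their negatives can be approximated from above, to any fixed accuracy, by members of a finite set of continuous functions.

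Each such member, extended by zero, has an integrable rational majorant with arbitrarily small excess integral. To see this, majorize it closely by a compactly supported continuous $\chi$. Approximate $(1+\zeta^2)\chi$ uniformly on $\mathbb R$ by a rational function, add a small constant, and divide by $1+\zeta^2$.

We thus obtain $f_J$, of degree bounded in terms of $\delta$ and $\Lambda$, such that the integrals $\int(f_J+r1_J)$ sum to at most $\delta n/2$ over all the intervals.

*Step 3: rings.* On one half of $\{2D<|\omega-x|<G\}$ we have $r<0$ and $\int|r|\le1$. Apply (∗) with $\Omega=\{1/2<|\zeta|<2\}$ at each scale $h$ between $4D$ and $G/2$. This gives $|(z-x)r(z)|\lesssim1$ for $4D<|z-x|<G/2$. With $t=\omega-x$, the Laurent expansion therefore gives
$$r(\omega)=c/t+\mathcal O(D/t^2+1/G)\quad\text{on }J .$$
Here $c$ is real, and $c=0$ if $D=0$ or $G=\infty$. Integration over the negative half of $J$ gives $|c|\lesssim1/\log\Lambda$. Integration over both halves gives $\int_Jr=\mathcal O(1/\Lambda)$.

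Put $y_1=\Lambda D$, $y_2=G/\Lambda$, and
$$\kappa(t)=\frac t{t^2+y_1^2}-\frac t{t^2+y_2^2},\qquad\Pi(t)=\frac{y_1}{t^2+y_1^2}+\frac{y_2}{t^2+y_2^2},$$
omitting terms with $y_2=\infty$. Checking the three ranges of $|t|$ shows that $|\kappa-1_J/t|\le\Pi$ almost everywhere. Hence $f_J=-c\kappa+C\Pi/\log\Lambda$ satisfies $f_J+r1_J\ge0$ almost everywhere and $\int(f_J+r1_J)\lesssim1/\log\Lambda$.

*Step 4: summation.* Let $s=r+\sum f_J$, and let $F$ be the union of the sets $J$ treated. Then $s$ has order $\mathcal O_{\delta,\Lambda}(n)$, and almost everywhere
$$s=r_+1_{\mathbb R\setminus F}+\sum_J(f_J+r1_J)\ge0 .$$
Only rings contribute to $\int_Fr_+$, and their number is $\mathcal O(n)$ independently of $\Lambda$. So $\int_Fr_+\le n+\mathcal O(n/\Lambda)$, and
$$\|s-r_+\|_1\le n+\delta n/2+\mathcal O(n/\log\Lambda).$$
Choosing $\Lambda$ large in terms of $\delta$ completes the proof. ∎

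### 2.6. Posterior mean and variance

A routine perturbation argument transfers these bounds to (1).

**Proposition 2.9.** *Let $s$ be a spectral density with $\|k-\widehat s\|_\infty\le\varepsilon\le k(0)$, and let $\mathbf\Sigma\succeq\sigma^2\mathbf I$ with $\sigma>0$. Put $H=1+\sqrt{2Nk(0)}/\sigma$. The posterior mean and variance under $\widehat s$ satisfy*
$$\|V-V_s\|_\infty\le H^2\varepsilon,\qquad\|\mu-\mu_s\|_\infty\le H\sqrt N\,\sigma^{-2}\|\mathbf y\|_2\,\varepsilon .$$

*Proof.* The variance $V(t)$ is the minimum of $k(0)-2\mathbf a^\top\mathbf k(t)+\mathbf a^\top(\mathbf K+\mathbf\Sigma)\mathbf a$ over $\mathbf a$, and likewise for $V_s(t)$. Both minimizers satisfy $\sigma^2\|\mathbf a\|_2^2\le2k(0)$, so $1+\|\mathbf a\|_1\le H$. The two objectives differ by at most $\varepsilon(1+\|\mathbf a\|_1)^2$, which gives the first bound.

For the second, let $\mathbf a$ be the minimizer for $k$ and put $\mathbf b=(\mathbf K_s+\mathbf\Sigma)^{-1}\mathbf y$. Then
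$$\mu-\mu_s=(\mathbf k-\mathbf k_s)^\top\mathbf b+\mathbf a^\top(\mathbf K_s-\mathbf K)\mathbf b,$$
and $\|\mathbf b\|_1\le\sqrt N\sigma^{-2}\|\mathbf y\|_2$. ∎

In particular, suppose that even real rational functions converge pointwise to $S$ and that their moduli have a common integrable majorant. They then converge in $L^1$, whatever their signs. Theorem 2.8 turns them into state-space models of proportional order. For these models all conclusions of [4, Theorem 2.4] hold, with errors bounded by a constant times the original $L^1$ error.

## 3. EXAMPLES

We now consider the two covariance functions tested numerically in [4]. Constants in this section depend on the covariance function.

### 3.1. Fractional Matérn covariance

After scaling, $S(\omega)=(1+\omega^2)^{-\alpha}$ with $\alpha=\nu+1/2\notin\mathbb N$. Theorem 2.7 applies with $\beta=1$ and $\gamma=2\nu$. Thus the accuracy of any exponential sum is attained by a valid model with two more states, up to a polynomial factor.

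For comparison, we find the exact order of the preconditioned approximation of [4], which obtains positivity from the signs of its coefficients:
$$S_n^{\rm pre}(\omega)=\frac{(1+\omega^2)^n}{P(\omega^2)},\qquad P(x)=\sum_{j=0}^m\binom{\alpha+n}jx^j,\qquad m=\lceil\alpha\rceil+n .$$
Its convergence is proved in [4, Theorem 2.6] for $|\omega|\le1$.

**Proposition 3.1.** *We have $0<S_n^{\rm pre}\le S$, and $S_n^{\rm pre}(\omega)\to S(\omega)$ exponentially fast for every real $\omega$. Moreover, $\|k-\widehat{S_n^{\rm pre}}\|_\infty\asymp n^{-\nu}$.*

*Proof.* Let $\theta=\lceil\alpha\rceil-\alpha$ and $c_m=\binom{\alpha+n}m=\prod_{j=1}^m(1-\theta/j)\asymp m^{-\theta}$. Comparing coefficients gives $(1+x)P'-(\alpha+n)P=\theta c_mx^m$. Hence, with $x=\omega^2$, we have $S/S_n^{\rm pre}=1+D(x)$, where
$$0\le D(x)=\theta c_m\int_0^x\Big(\frac t{1+t}\Big)^m(1+t)^{\theta-1}dt\lesssim\Big(\frac x{1+x}\Big)^m\Big(\frac{1+x}m\Big)^\theta .$$
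This proves the first two claims and shows that the covariance error equals $\int SD/(1+D)\,d\omega$.

For $1+x\le m$, the inequality $(x/(1+x))^m\le e^{-m/(1+x)}$ gives $SD\lesssim m^{-\alpha}$. This range contributes $\mathcal O(m^{-\nu})$, and so does the integral of $S$ over the remaining range. Conversely, integration over $t\in[m/2,m]$ shows that $D(x)\gtrsim1$ for $x\ge m$. The error is therefore $\gtrsim\int_{\omega^2\ge m}S\asymp m^{-\nu}$. ∎

### 3.2. Product covariance

The product of a squared exponential and a Matérn covariance is given in the time domain. Its density is a Gaussian convolution of the Matérn density and is comparable to the latter, so Theorem 2.7 applies again. A rate follows without any inspection of the sign of an approximate density.

**Proposition 3.2.** *Suppose that $k$ extends analytically from $t>0$ to a sector $|\arg t|<\theta<\pi/2$, in which*
$$|k(t)-k(0)e^{-t}|\lesssim\min(|t|^b,|t|^{-b})$$
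*for some $b\in(0,1)$. Then $E_n^+(k)\lesssim e^{-c\sqrt n}$ for some $c>0$.*

*Proof.* We use the standard trapezoidal inversion of the Laplace transform [15]. Let $F$ be the Laplace transform of $k_0(t)=k(t)-k(0)e^{-t}$. Rotating the ray of integration extends $F$ to $|\arg z|\le\pi/2+\theta/2$, with $|zF(z)|\lesssim\min(|z|^b,|z|^{-b})$. Hence
$$k_0(t)=\frac1\pi\operatorname{Im}\int_{\mathbb R}e^{zt}zF(z)\,dx,\qquad z=e^{x+i(\pi/2+\theta/4)} .$$
In the strip $|\operatorname{Im}x|<\theta/4$, the integrand is analytic and $\mathcal O(e^{-b|\operatorname{Re}x|})$, uniformly in $t\ge0$. The trapezoidal rule with nodes $j/\sqrt m$, $|j|\le m$, therefore has error $\mathcal O(e^{-c\sqrt m})$. It approximates $k$ by a real sum of $4m+3$ decaying exponentials, so $E_{4m+3}(k)\lesssim e^{-c\sqrt m}$. Now apply Theorem 2.5. ∎

The hypothesis holds for the Matérn, squared exponential, rational quadratic, powered exponential and generalized Cauchy covariances, and for all their finite sums and products. In particular it covers the product covariance of [4].

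### 3.3. On time-complexity

Smoothing costs $\mathcal O(n^3N)$, so passing from $n$ to $2n-1$ states multiplies the leading term by less than eight. Once $Z$ is known, finding the coefficients $\gamma_z$ in Lemma 2.2 is a convex feasibility problem that does not involve the data. In Theorem 2.7 the set $Z$ is explicit. We have not analysed the cost of finding it in the general case.

## 4. CONCLUSION AND DISCUSSION

We showed that positivity need not be assumed when constructing state-space approximations of Gaussian processes. Up to a polynomial factor in the covariance error, it costs exactly $n-1$ additional states in the worst case and at most two for power-law densities. With a proportional number of states, it costs almost nothing in the $L^1$ spectral error.

The results are theoretical. The exponent obtained in Theorem 2.5 is far too large to be informative at small orders, and we do not know whether $Cn^a$ can be replaced by a constant. Other open problems are the smallest possible $A$ in Theorem 2.8 and the extension to matrix-valued spectral densities.
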